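# Optimal Acceleration by Overparameterization: Deep Linear Networks Emulate First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding linear layers to a model leaves its expressiveness unchanged but alters the course of gradient descent. Arora, Cohen and Hazan observed that the change can resemble momentum, and asked whether it admits comparable guarantees. We prove that it does. On a fully connected linear network with a suitable data-independent initialization, plain gradient descent with one constant learning rate attains Nesterov's optimal $O(1/T^2)$ rate on every smooth convex loss. More generally, it can follow any continuous first-order method step for step, including AdaGrad and Adam. Up to a logarithm, the depth this requires is proportional to the dynamic range of the gradients. For least squares with centered data and an intercept, four layers already reduce the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. Our initializations are specially constructed, and we prove that the last speedup is impossible for stable training from a near-zero initialization, at any depth.

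## 1 Introduction

How fast can depth make gradient descent? Arora, Cohen and Hazan (2018) isolated this question by studying linear neural networks, where depth only replaces a matrix by a product of matrices. They showed that depth induces a preconditioner reminiscent of momentum and adaptive learning rates, and they observed speedups on $\ell_p$ regression with $p>2$. They left open whether the effect can be quantified in the way explicit acceleration methods are.

The standard for such a result was set by Nesterov (1983). A single algorithm, knowing only a smoothness constant $\beta$ and a radius $R$, reaches error $O(\beta R^2/T^2)$ in $T$ steps on *every* smooth convex loss. Gradient descent with a constant learning rate has worst-case error of order $1/T$. Even the best predetermined schedule of learning rates gives only $T^{-1.27\ldots}$ (Altschuler and Parrilo, 2025; Jeong and Hong, 2026).

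We show that overparameterization meets Nesterov's standard. In all our results the network is fully connected, every weight is trained, and all weights share one constant learning rate.

- **Universality.** Gradient descent on a linear network can track any continuous first-order method, one iteration per iteration (Theorem 1). Width $d+k+6$ suffices for $d$ inputs and $k$ outputs.
- **The role of depth.** If the gradients, measured along one fixed direction, vary in size by a factor $1/\delta$, then depth $O(\delta^{-1}\log(1/\delta))$ suffices. Depth $\Omega(1/\delta)$ is necessary even for two steps of heavy-ball momentum, at any width (Theorem 3).
- **Optimal acceleration.** Polynomial depth gives the rate $O(\beta R^2/T^2)$ on all smooth convex losses. Depth four suffices when the loss has one decoupled quadratic coordinate, such as the intercept of centered least squares (Theorems 2 and 5).

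The main obstacle is that momentum keeps moving when the gradient is small, whereas each weight of a network moves in proportion to the current gradient. A network therefore has no evident way to count iterations. We build a counter from deep subnetworks that collapse after one step of unknown size and sign, and are then held in place by their own vanishing gradients.

These results concern what overparameterization is capable of. The initializations are designed for a given horizon $T$, and their entries span many orders of magnitude. We count iterations in exact arithmetic and make no claim about running time. Some departure from the usual regime is unavoidable: with a small first layer and a stable learning rate, no depth improves the order $\kappa$ on least squares (Theorem 4).

Section 2 discusses earlier work, and Section 3 explains the basic mechanism on $\ell_2$ regression. Section 4 fixes notation. Section 5 states the emulation theorems, Section 6 their limits, and Section 7 the resulting rates. Section 8 concludes. Proofs not given in full in the text are in Appendix A.

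## 2 Related Work

Saxe et al. (2014) found that depth slows $\ell_2$ regression modestly. Arora et al. (2018) derived the end-to-end dynamics under balanced initialization and gave an approximate calculation of a speedup on a two-dimensional $\ell_4$ problem. Later work proved linear convergence of gradient descent on linear networks (Arora et al., 2019; Du and Hu, 2019; Xu et al., 2025). For gradient flow, imbalance between layers increases the rate (Tarmoun et al., 2021), and extra layers improve scaling exponents on some power-law tasks (Bordelon et al., 2025; Watanabe et al., 2026). Certain reparameterizations turn gradient flow into mirror flow (Amid and Warmuth, 2020; Li et al., 2022). To our knowledge, no earlier result obtains an accelerated worst-case iteration bound from depth.

Closest in spirit are universality theorems for *nonlinear* networks. Finn and Levine (2018) showed that one gradient step from a designed initialization can approximate any learning rule. They place a stack of linear layers between two nonlinear universal approximators. Abbe and Sandon (2020), Welper (2020) and Abbe et al. (2021) simulate general learning algorithms by training designed nonlinear networks. From this literature we take the idea of using weights as memory and as a clock. Freezing a weight by rescaling it is folklore. Arnold et al. (2021) argued that added linear layers act as a learned optimizer in meta-learning. Our setting has no activation functions with which to compute or to block gradients, and the model class remains the linear one. The speedup is therefore due to optimization alone.

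Another route to acceleration varies the learning rate. The silver schedule has rate $T^{-\log_2(1+\sqrt2)}$ (Altschuler and Parrilo, 2025). Following Ma and Chen (2026) and Ye and Liu (2026), Jeong and Hong (2026) proved this rate optimal among predetermined schedules, even for the best iterate. Theorem 5 thus shows that depth with a constant learning rate is polynomially faster than every such schedule on the original model.

## 3 Warmup: $\ell_2$ Regression

Consider a network $W_e=W_N\cdots W_1$ with one output, trained with learning rate $\eta$. Let $G_t$ be the gradient of the loss with respect to $W_e$ at iteration $t$, and let $u_t=(W_N^{(t)}\cdots W_2^{(t)})^\top$. The first layer changes by $-\eta u_tG_t$. Summing these changes gives an exact identity.

**Observation 1.** *For every initialization and learning rate,*
$$W_e^{(t)}=u_t^\top W_1^{(0)}-\eta\sum_{s<t}\langle u_t,u_s\rangle\,G_s. \tag{1}$$

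The sum is a momentum term whose coefficients are the off-diagonal entries of a Gram matrix. Those entries can be arbitrary, since a large enough diagonal makes any symmetric matrix positive definite. So the network can run any momentum method, provided its upper layers pass through a prescribed sequence $u_0,u_1,\ldots$ whatever the data.

Now take least squares with weights $w$ and intercept $v$, on centered features and labels:
$$\mathbb E\big[\tfrac12(wx+v-y)^2\big]=\mathbb E\big[\tfrac12(wx-y)^2\big]+\tfrac12v^2. \tag{2}$$
The derivative with respect to $v$ does not depend on the data. If $v$ is large, this known derivative dominates the motion of the upper layers. Three upper layers can be initialized so that it steers them through any prescribed sequence and returns $v$ to zero at the last step. This is Theorem 2. A general loss supplies no known derivative, and Theorem 1 uses depth to manage without one.

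## 4 Linear Neural Networks

A depth-$N$ linear network has weights $W_j\in\mathbb R^{n_j\times n_{j-1}}$, with $n_0=d$ and $n_N=k$. Its end-to-end matrix is $W_e=W_N\cdots W_1$. A differentiable loss $L^1:\mathbb R^{k\times d}\to\mathbb R$ induces the objective $L^N(W_1,\ldots,W_N)=L^1(W_e)$. Gradient descent on $L^N$ reads
$$W_j^{(t+1)}=W_j^{(t)}-\eta\,\big(W_N^{(t)}\cdots W_{j+1}^{(t)}\big)^\top G_t\,\big(W_{j-1}^{(t)}\cdots W_1^{(t)}\big)^\top, \tag{3}$$
where $G_t=\nabla L^1(W_e^{(t)})$. The loss enters only through the matrices $G_t$, so we may treat them as free inputs. Then $W_e^{(t)}$ is a polynomial in $G_0,\ldots,G_{t-1}$, the initialization and $\eta$. Norms are Euclidean or Frobenius unless stated otherwise.

A *first-order method with horizon $T\ge1$* is a sequence $A=(A_0,\ldots,A_T)$ of continuous maps $A_t:(\mathbb R^{k\times d})^t\to\mathbb R^{k\times d}$. On a loss $L^1$ its iterates are
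$$Y_t=A_t\big(\nabla L^1(Y_0),\ldots,\nabla L^1(Y_{t-1})\big).$$
AdaGrad, AdaDelta and Adam are examples, with the usual positive constant in their denominators. We call $A$ a *momentum method* if $A_t=-\sum_{s<t}h_{t,s}G_s$ for fixed real numbers $h_{t,s}$.

A network, together with its initialization and learning rate, *$\varepsilon$-emulates* $A$ on a set $\mathcal G$ if
$$\big\|W_e^{(t)}-A_t(G_0,\ldots,G_{t-1})\big\|\le\varepsilon\qquad\text{for all }t\le T\text{ and }G_0,\ldots,G_{t-1}\in\mathcal G.$$
This definition mentions no loss. It therefore covers non-convex losses and stochastic gradients as well.

## 5 Implicit Dynamics of Gradient Descent

A zero gradient leaves every weight unchanged, so emulating momentum requires a lower bound on the gradients. For $\zeta\in\mathbb R^k$ and $\xi\in\mathbb R^d$, define
$$\mathcal G_{\zeta,\xi}=\{G:\ \|G\|\le B,\ \ \delta\le|\zeta^\top G\xi|\le1\}.$$
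In Section 7 we choose $\zeta$ and $\xi$ at random, which removes this restriction from the convergence guarantees.

**Theorem 1.** *Let $A$ be a first-order method with horizon $T$, let $B\ge1$, and let $\delta,\varepsilon\in(0,\frac12]$. There are a linear network with hidden widths at most $d+k+6$ and a learning rate $\eta>0$ with the following property. For all $\zeta,\xi$ of norm at most $B$, there is an initialization, continuous in $(\zeta,\xi)$, from which the network $\varepsilon$-emulates $A$ on $\mathcal G_{\zeta,\xi}$. The depth satisfies*
$$N\le C\,\delta^{-1}\log(1/\delta),$$
*where $C$ depends only on $A$, $B$ and $\varepsilon$. For a momentum method with $|h_{t,s}|\le H$, the constant $C$ is polynomial in $T$, $k$ and $\log(B(2+H)/\varepsilon)$.*

*Proof sketch (full proof in Appendix A.1).* Suppose some weights could follow a fixed schedule in time. They could route each gradient entry into a fresh trainable weight, and later connect such weights in series. This realizes every polynomial method exactly, and polynomials approximate continuous maps.

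To produce scheduled weights we use a *fuse*. This is a product of many factors, initially equal to $1$. After one step its value is a Chebyshev-type polynomial in the backpropagated signal, and is tiny for all signals of size between $\delta$ and $1$. Its gradient is then tiny as well, so it stays collapsed. We nest $T$ fuses so that each receives a signal only after its predecessor has collapsed. The result plays any prescribed sequence of values.

Each scheduled weight is implemented by four such players, strongly coupled to $\pm\xi$ and $\pm\zeta$. The couplings give every player a signal of the right size, and cancel in the output. ∎

By continuity and compactness, $2\varepsilon$-emulation holds on an open neighborhood of the constructed initialization.

### 5.1 Four Layers and a Decoupled Coordinate

Let $k=1$, write $W_e=(w,v)\in\mathbb R^{1\times d}\times\mathbb R$, and suppose that
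$$L^1(w,v)=f(w)+\tfrac c2v^2 \tag{4}$$
for a known $c>0$. Equation (2) has this form. So does any $\ell_2$-regularized linear prediction problem once a zero feature is appended to the inputs. Any objective $f$ can be given this form by adding one dummy variable.

**Theorem 2.** *Let $A$ be a momentum method with horizon $T$, and let $B,c,\varepsilon>0$. There are a depth-$4$ linear network with hidden widths at most $2T+2$, a learning rate and an initialization such that the following holds for every loss of the form (4). If $t\le T$ and the gradients $g_s=\nabla f(w^{(s)})$, $s<t$, have norm at most $B$, then*
$$\|w^{(t)}-A_t(g_0,\ldots,g_{t-1})\|\le\varepsilon.$$
*If $t=T$, then also $|v^{(T)}|\le\varepsilon$.*

The proof, in Appendix A.2, carries out the plan of Section 3. The coordinate $v$ is large at all times before $T$.

## 6 These Effects Require Depth and Sharpness

We first show that the dependence on $\delta$ in Theorem 1 is optimal up to the logarithm. Width cannot substitute for depth.

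**Theorem 3.** *Let $d=k=1$, $m\in(0,1)$ and $\delta\in(0,\frac12]$. Consider two steps of heavy-ball momentum:*
$$A_0=0,\qquad A_1=-G_0,\qquad A_2=-(1+m)G_0-G_1.$$
*Every linear network that $(m/4)$-emulates this method on $\{\delta\le|G|\le1\}$ has depth $N\ge1/(2\delta)$.*

*Proof.* Fix $G_0=1$ and write $G_1=g$. By (3), $q(g)=W_e^{(2)}+1+m+g$ is a polynomial of degree at most $N$. Emulation gives $|q(g)|\le m/4$ for $\delta\le|g|\le1$. When $g=0$ no weight moves, so $q(0)=W_e^{(1)}+1+m\ge3m/4$.

Hence $M=\max_{[-1,1]}|q|$ is attained in $(-\delta,\delta)$, and $|q(\pm\delta)|\le M/3$. Bernstein's inequality states that $|q'(g)|\le NM/\sqrt{1-g^2}$ on $(-1,1)$. It gives $2M/3\le\delta\cdot2NM/\sqrt3$, so $N\ge1/(\sqrt3\,\delta)$. ∎

Next we turn to the usual training regime. The *sharpness* is the largest eigenvalue of $\nabla^2L^N$. Classical stability asks that it be at most $2/\eta$, and training at the edge of stability keeps it near that value (Cohen et al., 2021).

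**Theorem 4.** *Let $k=1$ and $L^1(W)=\frac12(W-W^*)\Sigma(W-W^*)^\top$, where $\Sigma\succeq0$ has largest eigenvalue $\beta$. Let $e$ be a unit eigenvector with eigenvalue $\mu>0$, and put $r=|W^*e|$. Consider a network of any depth and widths whose sharpness is at most $S/\eta$ at iterations $0,\ldots,T$. Suppose that*
$$\|W_1^{(0)}e\|\le\frac r4\sqrt{\eta\beta/S}\qquad\text{and}\qquad T\le\frac{\beta}{6S\mu}.$$
*Then $L^1(W_e^{(t)})\ge\mu r^2/8$ for all $t\le T$.*

*Proof.* The Hessian block belonging to $W_1$ has largest eigenvalue $\beta\|u_t\|^2$, so $\eta\|u_t\|^2\le S/\beta$. Assume inductively that $|W_e^{(s)}e|\le r/2$ for all $s<t$. Then $|G_se|\le3\mu r/2$, and (1) gives
$$|W_e^{(t)}e|\le\frac r4+t\cdot\frac S\beta\cdot\frac{3\mu r}2\le\frac r2.$$
Thus the error along $e$ is at least $r/2$ throughout. ∎

So from a small first layer, learning the direction of least curvature takes $\Omega(\kappa/S)$ iterations, where $\kappa$ is the condition number of $\Sigma$. This holds instance by instance. It agrees with the absence of acceleration for $\ell_2$ loss reported by Saxe et al. (2014) and Arora et al. (2018).

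## 7 Acceleration

We now derive convergence rates. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

**Theorem 5.** *In each case below there are a linear network, a constant learning rate and an initialization with the stated guarantee. They depend on the dimensions and the listed parameters, and not otherwise on the loss.*

**(a) Smooth convex losses.** *Given $T,\beta,R$ and $q\in(0,\frac12]$, the hidden widths are at most $d+k+6$, the depth is polynomial in $T,k,1/q$ and $\log d$, and the initialization is random. For every convex $\beta$-smooth $L^1$ with a minimizer of norm at most $R$, with probability at least $1-q$,*
$$\min_{t\le T}L^1(W_e^{(t)})-\min L^1\le\frac{3\beta R^2}{T^2}.$$

**(b) One decoupled coordinate.** *Given $T,\beta,R,c$, the depth is $4$ and the initialization is deterministic. For every loss (4) in which $f$ is convex and $\beta$-smooth with a minimizer of norm at most $R$,*
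$$L^1(W_e^{(T)})-\min L^1\le\frac{3\beta R^2}{T^2}.$$

**(c) $\ell_2$ regression.** *Given $T,R$ and $0<\mu<\beta$, the depth is $4$ and the initialization is deterministic. For every problem (2) whose feature covariance has spectrum in $[\mu,\beta]$ and whose minimizer $W^*$ has norm at most $R$,*
$$\|W_e^{(T)}-W^*\|\le3R\,e^{-2T/\sqrt\kappa},\qquad\kappa=\beta/\mu.$$

**(d) $\ell_p$ regression.** *Given an even $p\ge2$, $R\ge1$ and $\varepsilon,q\in(0,\frac12]$, let $T=\binom{d+p-1}{d}$. The initialization is random. For every loss $L^1(w)=\mathbb E[\frac1p(wx-y)^p]$ with $\|x\|\le1$, $|y|\le1$ and a minimizer of norm at most $R$, with probability at least $1-q$,*
$$\min_{t\le T}L^1(W_e^{(t)})-\min L^1\le\varepsilon.$$

*Proof sketch (full proof in Appendix A.3).* We emulate Nesterov's method in (a) and (b), Chebyshev iteration in (c), and polynomial interpolation of the loss in (d). In (a) and (d), random $\zeta$ and $\xi$ keep the gradients in $\mathcal G_{\zeta,\xi}$ until one of them is small in norm. If that happens before time $T$, convexity shows that the current iterate is already accurate. ∎

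Part (a) is optimal up to the constant. Each iteration of (3) uses one gradient of $L^1$, so the high-dimensional lower bound $\Omega(\beta R^2/T^2)$ applies, even with random initialization (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). In part (d) the number of iterations depends on neither the accuracy nor the conditioning. The cost of accuracy is paid in depth.

## 8 Conclusion

Overparameterization alone can give gradient descent the optimal worst-case rate of convex optimization. Its resemblance to momentum and adaptive methods can be made exact up to any tolerance, since a linear network can run these methods. The depth needed for emulation is governed by the dynamic range of the gradients.

Two questions remain. Theorem 3 bounds the depth needed to emulate momentum step for step, but does not rule out reaching the rate of Theorem 5(a) at constant depth by other means. Theorem 4 rules out acceleration on least squares for stable training from a small initialization, but leaves open whether standard random initializations can accelerate once the sharpness far exceeds $2/\eta$.

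## A Deferred Proofs

### A.1 Proof of Theorem 1

A *masked network* is a linear network in which layer $j$ has its own rate $\ell_j>0$, and only a possibly empty block $I_j\times I_j'$ of its entries is trained. By Lemma 1 below, it suffices to construct a masked network that $(2\varepsilon/3)$-emulates $A$. Its blocks and rates must not depend on $(\zeta,\xi)$, and its initialization must be continuous in $(\zeta,\xi)$.

We describe a masked network as a list of linear instructions acting on *wires*, with one layer per instruction. The first layer loads the input into wires $x\in\mathbb R^d$ and sets all other wires to zero. The last layer returns the wires $y\in\mathbb R^k$. In between, $x$ is never changed, and $y$ is only added to and never read. There are two work wires $z_1,z_2$ and four scratch wires.

**Step 1: an exact program with scheduled weights.** By the Weierstrass theorem, at a cost of $\varepsilon/3$ on $\{\|G_s\|\le B\}$, we may assume that each $A_t$ is a polynomial. For now we allow *scheduled* instructions
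$$\text{out}\mathrel{+}=c_t\cdot\text{in},$$
where in and out are distinct wires and $c_t$ is a prescribed function of the iteration. Write $[s]$ for the schedule equal to $1$ at iteration $s$ and $0$ otherwise.

Let $E_{pq}$ denote a matrix unit. Each $A_t$ is a sum of terms $cE_{pq}\prod_{i=1}^r(G_{s_i})_{p_iq_i}$ with $r\ge0$ and all $s_i<t$. For each term, introduce fresh trainable scalars $\theta_1,\ldots,\theta_r$ with initial value $0$ and rate $1$, and append these instructions:

1. $z_2\leftarrow x_q$.
2. For $i=1,\ldots,r$ in turn:
$$z_1\leftarrow0;\quad z_1\mathrel{+}=[t]z_2;\quad z_1\mathrel{+}=[s_i]x_{q_i};\quad z_2\leftarrow\theta_iz_1;\quad y_{p_i}\mathrel{+}=-[s_i]z_2.$$
3. $y_p\mathrel{+}=c[t]z_2$.

At an iteration $s\ne t$, these instructions contribute $-\sum_{i:s_i=s}\theta_iE_{p_iq_i}$ to $W_e$. So $\theta_i$ is still zero at iteration $s_i$, is then updated to $(G_{s_i})_{p_iq_i}$, and keeps that value until iteration $t$. The contribution is therefore zero for $s\neq t$. At iteration $t$ it is $cE_{pq}\prod_i\theta_i$, the required term. Different terms do not interact, since each overwrites the work wires before reading them. Hence the program satisfies $W_e^{(t)}=A_t$ exactly.

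For a momentum method we use a shorter program. For each $s<t$ and $p\le k$, take a fresh trainable row $\theta\in\mathbb R^{1\times d}$ with initial value $0$ and rate $1$, and append
$$z_2\leftarrow\theta x;\qquad y_p\mathrel{+}=-\big([s]+h_{t,s}[t]\big)z_2.$$
By the same argument, $\theta$ records row $p$ of $G_s$ and contributes it, multiplied by $-h_{t,s}$, at iteration $t$ only.

Let $J$ be the number of layers of the program. Choose $K\ge2$ so that every layer has spectral norm at most $K-1$ at all iterations $t\le T$, for all inputs with $\|G_s\|\le B$. Both numbers depend only on $A,B,\varepsilon$. For a momentum method, $J=O(kT^2)$ and we may take $K=2+B(1+H)$.

**Step 2: tolerance to errors.** Put
$$Q=1+BJK^J,\qquad\rho=\frac{\varepsilon}{3Q^{T+1}}.$$
Suppose that at each iteration, each scheduled layer is replaced by an arbitrary matrix within distance $\rho$ of it. Let $e_t$ be the largest distance between corresponding layers of the perturbed and exact programs at iteration $t$.

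If $e_t\le1$, all layers have spectral norm at most $K$. Telescoping the products in (3) gives $e_{t+1}\le\max\{\rho,Qe_t\}$. Likewise, the end-to-end matrices differ by at most $Qe_t$. Since $e_0\le\rho$, induction gives $e_t\le Q^t\rho\le1$ for $t\le T$, and the end-to-end error is at most $\varepsilon/3$. The conclusion at iteration $t$ uses the hypothesis only up to iteration $t$.

**Step 3: replacing the schedules.** Put
$$M=K^J,\qquad\Lambda=6MB^2/\delta,\qquad\rho_1=\rho/(1+\Lambda B)^2.$$
For each scheduled instruction $\text{out}\mathrel{+}=c_t\cdot\text{in}$, take four copies $P_{\sigma,\sigma'}$, $\sigma,\sigma'\in\{\pm1\}$, of the polynomial of Lemma 3, in disjoint variables. We apply that lemma to the sequence $(c_t)$ with signal threshold $\delta/4$ and accuracy $\rho_1$, and multiply all its rates by $2/\Lambda^2$. Replace the instruction by the following operations, performed for each $(\sigma,\sigma')$ on the scratch wires:
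$$\nu=\tfrac14P_{\sigma,\sigma'}\cdot(\text{in}+\sigma\Lambda\xi^\top x);\qquad\text{out}\mathrel{+}=\nu;\qquad y\mathrel{+}=\sigma'\Lambda\zeta\,\nu.$$
These operations change neither $x$ nor the wire in. If all four polynomials equal $c_t$, the terms containing $\Lambda$ cancel and we recover the scheduled instruction. If each is within $\rho_1$ of $c_t$, the resulting matrix on $(x,y,z_1,z_2)$ is within $\rho_1(1+\Lambda B)^2=\rho$ of the scheduled one.

We claim that, as long as $G_t\in\mathcal G_{\zeta,\xi}$, every polynomial is driven by signals of size in $[\delta/4,1]$, in the sense defined before Lemma 2. Suppose this holds before iteration $t$. By Lemma 3, Step 2 applies through iteration $t$. By the chain rule,
$$\frac{\partial\langle G_t,W_e\rangle}{\partial P_{\sigma,\sigma'}}=\tfrac14(b+\sigma'\Lambda\zeta)^\top G_t(a+\sigma\Lambda\xi).$$
Here $a^\top x$ is the value of the wire in, and $b\in\mathbb R^k$ is the effect on the network output of adding $1$ to the wire out. Step 2 gives $\|a\|,\|b\|\le M$.

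In view of the rescaled rates, the signal $s_t$ is $2/\Lambda^2$ times this derivative. Therefore
$$\Big|s_t-\tfrac12\sigma\sigma'\,\zeta^\top G_t\xi\Big|\le\frac{B(M^2+2M\Lambda B)}{2\Lambda^2}\le\frac{3MB^2}{2\Lambda}=\frac\delta4.$$
Thus $|s_t|\in[\delta/4,1]$, which proves the claim. Steps 1 and 2 now show that the masked network $(2\varepsilon/3)$-emulates $A$.

**Step 4: size.** There are $d+k+6$ wires. The vectors $\zeta,\xi$ enter only as untrained entries, and they do so linearly. All schedules are bounded by $K$, so Lemma 3 gives
$$N=O\Big(JT\delta^{-1}\big[TJ\log(BK)+\log\tfrac1{\varepsilon\delta}\big]\Big).$$
Both depth bounds follow. ∎

The following elementary fact is used repeatedly:
$$\text{training }\tilde\theta=\lambda\theta\text{ at rate }\ell\text{ is the same as training }\theta\text{ at rate }\ell/\lambda^2. \tag{5}$$

**Lemma 1.** *(i) A network with a separate positive rate for each layer has the same end-to-end dynamics as a network of the same shape with one learning rate and rescaled initialization.*

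*(ii) Fix a masked network of depth $m$, a compact set of its initializations, and $T,B,\varepsilon'>0$. There are an ordinary network of depth $2m+1$, a learning rate and a linear map between initializations such that the two end-to-end matrices differ by at most $\varepsilon'$, for all $t\le T$, all $\|G_s\|\le B$ and all initializations in the set. The largest layer dimension is unchanged.*

*Proof.* (i) Let $\eta$ be the geometric mean of the rates $\eta_j$, and multiply layer $j$ by $\sqrt{\eta/\eta_j}$. The product of the layers is unchanged, and (5) applies.

(ii) Insert layers $Z_j$, initialized at the identity, so that $W_e=Z_mW_mZ_{m-1}\cdots W_1Z_0$. For $\lambda\ge1$, let $S_j$ be diagonal with entries $1$ on $I_j$ and $\lambda$ elsewhere. Define $R_j$ from $I_j'$ in the same way, and let $S_0$ and $R_{m+1}$ be identities. The layers
$$\tilde W_j=S_jW_jR_j,\qquad\tilde Z_j=R_{j+1}^{-1}Z_jS_j^{-1}$$
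have the same product. Train all of $\tilde W_j$ at rate $\ell_j$ and all of $\tilde Z_j$ at rate $\lambda^{-6}$.

By (5), the block $I_j\times I_j'$ of $W_j$ has rate $\ell_j$. The other entries of $W_j$ have rate at most $\ell_j\lambda^{-2}$, and the entries of $Z_j$ have rate at most $\lambda^{-2}$. The iterates are polynomials in these entrywise rates, the inputs and the initialization. As $\lambda\to\infty$ they therefore converge to the masked iterates, uniformly on compact sets. Fix a large $\lambda$ and apply (i). ∎

Let $P$ be a polynomial in variables $\theta$, each with a rate $\ell_\theta>0$. *Driving $P$ with signal $s$* means updating all its variables simultaneously by $\theta\leftarrow\theta-s\,\ell_\theta\,\partial P/\partial\theta$.

**Lemma 2 (fuse).** *Let $\delta,\rho\in(0,1]$ and $D,T\ge1$. There is a product $F=\prod_i(\alpha_i-\alpha_i'\phi_i\psi_i)$ of $O(\delta^{-1}\log\frac{2TD}{\delta\rho})$ factors, with constants $\alpha_i,\alpha_i'$ and distinct variables $\phi_i,\psi_i$, together with initial values and rates, such that:*

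- *$F=1$ initially;*
- *if $F$ is driven with signals satisfying $\delta\le|s_0|\le1$ and $|s_t|\le D$ for $t\ge1$, then $|F|\le\rho$ at iterations $1,\ldots,T$.*

*Proof.* Let $n$ be the least odd integer with $n\ge13\pi/\delta$. Put $\tau=\sin\frac\pi{2n}$, so that $1/n\le\tau\le\delta/26$. Put $r_j=\sin\frac{\pi j}n>\tau$ for $j=1,\ldots,\frac{n-1}2$.

The function $\sin(n\arcsin z)$ is a polynomial of degree $n$. Its roots are $0$ and $\pm r_j$, and its value at $\tau$ is $1$. Hence
$$\prod_j\frac{r_j^2-z^2}{r_j^2-\tau^2}=\frac{\tau\sin(n\arcsin z)}z. \tag{6}$$
Define a block
$$E=\prod_j\frac{r_j^2-\phi_j\psi_j}{r_j^2-\tau^2},$$
where $\phi_j,\psi_j$ start at $\tau$ and have rate $(r_j^2-\tau^2)/(2\tau)\le n$. Let $F$ be the product of $m$ blocks in disjoint variables, where $m$ is the least integer with $2^m\ge\max\{1/\rho,\,3TDn^6\}$.

Initially every factor equals $1$. After the first step, every variable equals $a=\tau+s_0/2$, and $12\tau\le|a|\le0.6$.

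Suppose all variables are within $n^{-3}/3$ of $a$. Then $|\phi_j\psi_j-a^2|\le n^{-3}$. For the complex number $z=a+\mathrm i/n$ we have
$$|r_j^2-z^2|=|r_j-z|\,|r_j+z|\ge\max\{|r_j^2-a^2|,\,n^{-2}\}.$$
It follows that $|r_j^2-\phi_j\psi_j|\le(1+\frac1n)|r_j^2-z^2|$.

For $w$ on the segment from $a$ to $z$, we have $|1-w^2|\ge1-a^2\ge0.64$. Integrating the derivative of $\arcsin$ gives $|\operatorname{Im}\arcsin z|\le1.25/n$, and so $|\sin(n\arcsin z)|\le e^{1.25}$. By (6),
$$|E|\le\prod_j\frac{(1+\frac1n)|r_j^2-z^2|}{r_j^2-\tau^2}\le\frac{e^{1.75}\tau}{|a|}\le\frac12.$$

Differentiating $E$ in $\phi_j$ or $\psi_j$ replaces the $j$th numerator by a number of size at most $1\le n^2|r_j^2-z^2|$. So each partial derivative of $E$ has size at most $n^2/2$. Consequently $|F|\le2^{-m}\le\rho$, and each partial derivative of $F$ has size at most $n^22^{-m}$.

A step with signal at most $D$ then moves each variable by at most $Dn^32^{-m}\le n^{-3}/(3T)$. By induction, the variables stay within $n^{-3}/3$ of $a$ through iteration $T$. ∎

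**Lemma 3 (player).** *Let $\delta,\rho\in(0,1]$, $H\ge1$ and $c_0,\ldots,c_T\in[-H,H]$. There is a polynomial $P$, with initial values and rates, such that for every $t\le T$ we have $|P-c_t|\le\rho$ after $P$ is driven with any $t$ signals of size in $[\delta,1]$.*

*Multiplication by $P$ can be performed on four wires by $O(T\delta^{-1}\log\frac{2TH}{\delta\rho})$ instructions. Each variable occurs once, as the only trainable entry of its instruction.*

*Proof.* Set $c_0'=c_0$, and successively choose $c_{t+1}'\in\{c_{t+1},c_{t+1}+\rho/2\}$ so that $\Delta_t=c_{t+1}'-c_t'$ satisfies $|\Delta_t|\ge\rho/4$. Note that $\sum_t|\Delta_t|\le3HT$.

Take fuses $F_0,\ldots,F_{T-1}$ in disjoint variables, with threshold $\delta/4$, bound $D=12HT/\rho$ and accuracy $\rho'=\rho/(12HT^2)$. Divide the rates of $F_u$ by $2|\Delta_u|$, and put
$$P=c_0+\sum_{u=0}^{T-1}\Delta_u\prod_{v\le u}(1-F_v).$$
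Driving $P$ with $s$ drives the fuse $F_u$, at its original rates, with signal $s\,(\partial P/\partial F_u)/(2|\Delta_u|)$.

We show by induction that at iteration $t$, the fuses with $u<t$ satisfy $|F_u|\le\rho'$ and those with $u\ge t$ are in their initial state. Under this hypothesis, any product of distinct factors $1-F_v$ with $v<t$ is within $2T\rho'\le\frac12$ of $1$. The signals at iteration $t$ are as follows.

- For $u>t$, every term of $\partial P/\partial F_u$ contains the factor $1-F_t=0$. The signal is zero.
- For $u=t$, we have $\partial P/\partial F_t=-\Delta_t\prod_{v<t}(1-F_v)$. The signal has size in $[\delta/4,1]$.
- For $u<t$, we have $|\partial P/\partial F_u|\le6HT$. The signal has size at most $D$.

Lemma 2 completes the induction. At iteration $t$, the terms of $P$ with $u\ge t$ vanish, so $|P-c_t'|\le3HT\cdot2T\rho'=\rho/2$. Hence $|P-c_t|\le\rho$.

Finally, let the wire $w_1$ hold the number to be multiplied by $P$. Set $w_2\leftarrow c_0w_1$. For $u=0,\ldots,T-1$ do the following.

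1. Set $w_3\leftarrow w_1$.
2. For each factor of $F_u$, execute $w_4\leftarrow\phi_iw_3$; $\ w_4\leftarrow\psi_iw_4$; $\ w_3\leftarrow\alpha_iw_3-\alpha_i'w_4$.
3. Execute $w_1\leftarrow w_1-w_3$; $\ w_2\mathrel{+}=\Delta_uw_1$.

The wire $w_2$ then holds the product. ∎

### A.2 Proof of Theorem 2

By Lemma 1(i), we may use a separate rate for each layer. Let $n=2T+2$, $\Lambda\ge1$ and $\omega=\Lambda^{-2}$. Parameterize all entries of the four layers by
$$W_4=b^\top,\qquad W_3=C,\qquad W_2=\begin{bmatrix}U&z/\Lambda\end{bmatrix},\qquad W_1=\begin{bmatrix}V&\Lambda a\\ \Lambda r&\Lambda^2\alpha\end{bmatrix}.$$
Here $b,z\in\mathbb R^n$, $C\in\mathbb R^{n\times n}$, $U\in\mathbb R^{n\times(T+1)}$, $V\in\mathbb R^{(T+1)\times d}$, $a\in\mathbb R^{T+1}$, $r\in\mathbb R^{1\times d}$ and $\alpha\in\mathbb R$. Then
$$w=b^\top C(UV+zr),\qquad v=\Lambda\nu,\qquad\text{where }\nu=b^\top C(Ua+\alpha z).$$

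Give $W_1,W_2,W_3,W_4$ the rates $1,\omega^2,\omega^2,\omega$. By (5), $V$ has rate $1$, the variables $a,r,z,b$ have rate $\omega$, and $\alpha,U,C$ have rate $\omega^2$. A variable $\theta$ of rate $\ell_\theta$ is updated by
$$\theta\leftarrow\theta-\ell_\theta\Big(\frac{\partial\langle g_t,w\rangle}{\partial\theta}+\frac{c\nu}\omega\,\frac{\partial\nu}{\partial\theta}\Big).$$
Since $\nu$ does not depend on $V$, all updates are polynomials in $\omega$, $g_t$ and the variables.

We will choose initial values that do not depend on $\omega$. For $t\le T$ and $\|g_s\|\le B$, the values of $w$ and $\nu$ then differ from their values at $\omega=0$ by $O(\omega)$, uniformly. It suffices to arrange that at $\omega=0$ we have $w^{(t)}=A_t$ and $\nu_T=0$. Indeed, this gives $v^{(T)}=\Lambda\cdot O(\omega)=O(1/\Lambda)$, and we can take $\Lambda$ large.

**The system at $\omega=0$.** Start from $V=0$, $a=0$, $r=0$ and $\alpha=1$. The variables $r,\alpha,U,C$ stay fixed. Define
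$$D=I+UU^\top,\qquad\Gamma=CD^{1/2},\qquad\hat U=D^{-1/2}U,\qquad\hat z=D^{-1/2}(Ua+z).$$
The vector $Ua+z$ changes by $-c\nu\,DC^\top b$. Writing $u_t=U^\top C^\top b_t=\hat U^\top\Gamma^\top b_t$, we obtain
$$\nu_t=b_t^\top\Gamma\hat z_t,\qquad b_{t+1}=b_t-c\nu_t\Gamma\hat z_t,\qquad\hat z_{t+1}=\hat z_t-c\nu_t\Gamma^\top b_t, \tag{7}$$
$$w^{(t)}=-\sum_{s<t}\langle u_t,u_s\rangle g_s. \tag{8}$$
Any $\Gamma,b_0,\hat z_0$ and any $\hat U$ of spectral norm less than $1$ can be realized. To do so, take $U=(I-\hat U\hat U^\top)^{-1/2}\hat U$, for which $D=(I-\hat U\hat U^\top)^{-1}$. Then set $C=\Gamma D^{-1/2}$ and $z_0=D^{1/2}\hat z_0$.

**Choice of $\Gamma$ and $b_0$.** Let $\Gamma$ be diagonal, with entries $1+i$ and $1-i$ for each integer $i=2,\ldots,T+2$. Let $b_0=\hat z_0$ have corresponding entries $p_i$ and $q_i$. For $\bar b_t=(I-\Gamma)^tb_0$,
$$\bar b_t^\top\Gamma\bar b_t=\sum_ii^{2t}m_i,\qquad\text{where }m_i=(i+1)p_i^2-(i-1)q_i^2.$$
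The Vandermonde matrix $(i^{2t})$ is invertible. So there are values $m_i$ for which this sum equals $1/c$ for $t<T$ and $0$ for $t=T$. For all sufficiently large $p_i$, these values are realized by real $q_i$. Induction in (7) now gives $b_t=\hat z_t=\bar b_t$ for $t\le T$, with $c\nu_t=1$ for $t<T$ and $\nu_T=0$.

**Choice of $\hat U$.** Choose $\bar u_0,\ldots,\bar u_T\in\mathbb R^{T+1}$ with $\langle\bar u_t,\bar u_s\rangle=h_{t,s}$ for $s<t$, by factoring a symmetric matrix with a large diagonal. On the coordinates carrying the $p_i$, the vector $\Gamma b_t$ has entries $(1+i)(-i)^tp_i$. As $t$ ranges over $0,\ldots,T$, these form an invertible Vandermonde matrix whose rows are scaled by $(1+i)p_i$.

Hence there is a matrix $\hat U$, supported on those rows, with $\hat U^\top\Gamma b_t=\bar u_t$ for all $t\le T$. Its norm tends to zero as $\min_ip_i\to\infty$, so we can make it less than $1$. Equation (8) then gives $w^{(t)}=A_t$. ∎

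### A.3 Proof of Theorem 5

**(a)** We may assume $\beta=R=1$. Indeed, take a network with learning rate $\eta$ for the loss $L^1(RW)/(\beta R^2)$. Multiply its first layer by $R$, give that layer rate $\eta/\beta$ and the others rate $\eta/(\beta R^2)$, and apply Lemma 1(i).

We use a standard form of Nesterov's method and its potential argument (see Bansal and Gupta, 2019). Let $a_t=(t+1)/2$, $S_t=\sum_{s<t}a_s=t(t+1)/4$ and $X_0=Z_0=0$. For $t<T$, put
$$Y_t=\frac{S_tX_t+a_tZ_t}{S_{t+1}},\qquad X_{t+1}=Y_t-\bar G_t,\qquad Z_{t+1}=Z_t-a_t\bar G_t,$$
where $\bar G_t=\nabla L^1(Y_t)$. Set $Y_T=X_T$. This is a momentum method with $|h_{t,s}|\le T$.

Let $W^*$ be a minimizer of norm at most $1$, and write $\Delta(W)=L^1(W)-L^1(W^*)$. Smoothness and convexity give
$$S_{t+1}\Delta(X_{t+1})-S_t\Delta(X_t)\le a_t\langle\bar G_t,Z_t-W^*\rangle-\tfrac12S_{t+1}\|\bar G_t\|^2.$$
Since $a_t^2\le S_{t+1}$, the quantity $S_t\Delta(X_t)+\frac12\|Z_t-W^*\|^2$ is nonincreasing. Therefore $\Delta(Y_T)\le2/T^2$ and $\|Z_t-W^*\|\le1$. A unit gradient step does not increase the distance to $W^*$. By induction, $\|Y_t-W^*\|\le1$, and hence $\|\nabla L^1(Y_t)\|\le1$, for all $t\le T$.

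Apply Lemma 4 below with $\gamma=1/(2T^2)$. If $t_*<T$, convexity gives $\Delta(Y_{t_*})\le\gamma$. In either case $\Delta(Y_{t_*})\le2/T^2$. So with probability at least $1-q$,
$$\Delta(W_e^{(t_*)})\le2/T^2+\gamma+\gamma^2/2\le3/T^2.$$

**(b), (c)** For (b), use the method above, rescaled to $\beta$ and $R$. For (c), use $h_{t,s}=1/\lambda_s$, where $\lambda_0,\ldots,\lambda_{T-1}$ are the Chebyshev nodes of $[\mu,\beta]$. The classical bound (Young, 1953)
$$\max_{\lambda\in[\mu,\beta]}\prod_{s<T}\Big|1-\frac{\lambda}{\lambda_s}\Big|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T$$
shows that $Y_T$ is within $2Re^{-2T/\sqrt\kappa}$ of the minimizer of $f$.

In both cases the gradients $\nabla f(Y_t)$ are bounded over the whole class of losses, say by $B-1$. Apply Theorem 2 with accuracy $\varepsilon'$, and let $H=\max|h_{t,s}|$. As long as the network's gradients have norm at most $B$, the errors $e_t=\|w^{(t)}-Y_t\|$ satisfy
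$$e_t\le\varepsilon'+H\beta\sum_{s<t}e_s,\qquad\text{hence}\qquad e_t\le(1+H\beta)^t\varepsilon'.$$
If $\beta(1+H\beta)^T\varepsilon'\le1$, the gradient bound holds throughout by induction. So $W_e^{(T)}\to(Y_T,0)$ as $\varepsilon'\to0$, uniformly over the class. Both claims follow.

**(d)** Subtract from each loss its value at $0$, and let $\mathcal F$ be the closure of the resulting set of polynomials. Their coefficients are bounded, so $\mathcal F$ is compact. Every member is convex and has a minimizer of norm at most $R$. After dividing by a constant, absorbed into $\eta$ and $\varepsilon$, we may assume that all gradients have norm at most $1$ on the ball of radius $R+1$. They are also uniformly Lipschitz there.

The polynomials of degree at most $p-1$ in $d$ variables form a space of dimension $T$. Choose points $Y_0,\ldots,Y_{T-1}$ in the unit ball such that the values at these points determine such a polynomial, and let $A_t\equiv Y_t$ for $t<T$. The map $L\mapsto(\nabla L(Y_t))_{t<T}$ is continuous and injective on $\mathcal F$. It is therefore a homeomorphism onto its compact image.

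The unique minimizer of $L(w)+\varepsilon\|w\|^2/(2R^2)$ has norm at most $R$, depends continuously on $L$, and is $(\varepsilon/2)$-optimal for $L$. It is thus a continuous function of $(\nabla L(Y_t))_{t<T}$. Extend this function by the Tietze theorem to obtain $A_T$.

Apply Lemma 4 with $\gamma=\varepsilon/(4R)$. The error of $Y_{t_*}$ is at most $\max\{\varepsilon/2,2R\gamma\}=\varepsilon/2$. The error of $W_e^{(t_*)}$ is then at most $\varepsilon/2+\gamma\le\varepsilon$. ∎

**Lemma 4.** *Let $A$ be a first-order method, $\mathcal F$ a family of losses, $\beta\ge1$ and $\gamma,q\in(0,\frac12]$. Suppose that for each $L\in\mathcal F$, the iterates satisfy $\|\nabla L(Y_t)\|\le1$ and $\nabla L$ is $\beta$-Lipschitz on the unit ball around each $Y_t$. Let $t_*$ be the first $t$ with $\|\nabla L(Y_t)\|\le\gamma$, or $T$ if there is none.*

*Then there are a network with hidden widths at most $d+k+6$, a learning rate and a random initialization such that for each $L\in\mathcal F$, with probability at least $1-q$,*
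$$\|W_e^{(t)}-Y_t\|\le\gamma\qquad\text{for all }t\le t_*.$$
*If $\beta=1$ and $A$ is a momentum method with $|h_{t,s}|\le T$, the depth is polynomial in $T,k,1/\gamma,1/q$ and $\log d$.*

*Proof.* Put
$$\chi=\frac q{5T},\qquad B=\frac{\sqrt{k+d}}\chi,\qquad\delta=\frac{\chi^3\gamma}{4\sqrt k}.$$
Draw independent standard Gaussian vectors $\zeta'\in\mathbb R^k$ and $\xi\in\mathbb R^d$, and let $\zeta=\chi\zeta'/2$. By Markov's inequality, $\|\zeta\|,\|\xi\|\le B$ except with probability $2\chi$. On this event use the initialization of Theorem 1, with an accuracy $\varepsilon$ fixed below. Otherwise initialize at zero.

Fix $L$ and $t<t_*$. The matrix $\bar G_t=\nabla L(Y_t)$ is deterministic, and its largest singular value is at least $\gamma/\sqrt k$. A standard Gaussian scalar has size below $\chi$ with probability at most $\chi$. Apply this first to the component of $\zeta'$ along the top left singular vector of $\bar G_t$, and then to $\xi$ given $\zeta'$. It shows that $|\zeta'^\top\bar G_t\xi|\ge\chi^2\gamma/\sqrt k$ except with probability $2\chi$.

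Also $\mathbb E(\zeta'^\top\bar G_t\xi)^2=\|\bar G_t\|^2\le1$, so $|\zeta'^\top\bar G_t\xi|\le1/\chi$ except with probability $\chi$. By a union bound, with probability at least $1-q$ the norm bounds hold and
$$2\delta\le|\zeta^\top\bar G_t\xi|\le\tfrac12\qquad\text{for all }t<t_*.$$
On this event, every matrix within $\delta/B^2$ of one of these $\bar G_t$ lies in $\mathcal G_{\zeta,\xi}$ and has norm at most $2$.

Let $\Omega$ be a nondecreasing modulus of continuity common to $A_0,\ldots,A_T$ on arguments of norm at most $2$, with distance measured by the maximum over the arguments. Define the nondecreasing sequence
$$e_0=\varepsilon,\qquad e_{t+1}=\varepsilon+\Omega(\beta e_t).$$
Since $e_T\to0$ as $\varepsilon\to0$, we can fix $\varepsilon$, independently of $L$, so that $e_T\le\min\{\gamma,\delta/(\beta B^2)\}$.

Let $t\le t_*$, and suppose $\|W_e^{(s)}-Y_s\|\le e_s$ for all $s<t$. Then $\|G_s-\bar G_s\|\le\beta e_s\le\delta/B^2$, so $G_s\in\mathcal G_{\zeta,\xi}$ for these $s$. Emulation and the definition of $\Omega$ give $\|W_e^{(t)}-Y_t\|\le e_t\le\gamma$. This proves the first claim by induction.

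In the momentum case we may take $\Omega(x)=T^2x$, so that $e_T\le(1+T^2)^T\varepsilon$. Then $\log(1/\varepsilon)$, $\log B$ and $1/\delta$ are polynomial in the stated parameters, and Theorem 1 bounds the depth. ∎
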